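# No-Regret Conformal Prediction in Every Season

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group conditional online conformal predictors are often tested on periodic groups: every second day, every third day, and so on. Can one predictor keep its coverage error bounded forever on all such groups and still be informative? Require that on every finite arithmetic progression of rounds with difference $d$, the number of covered rounds is within $B_d$ of its target. For nondecreasing $B_d$, we show that the answer is decided by the series $\beta^2=\sum_d B_d^{-2}$. If it diverges, the predictor must output nearly empty or nearly full sets in almost every round, even on i.i.d. data. If $\beta$ is small, a deterministic predictor meets all the requirements against adversarial scores, with pinball regret $O(\beta T+1/\beta)$ at every time $T$. The rate $\beta$ is optimal up to a factor $\log^{3/2}(1/\beta)$. We also give a polynomial time variant that loses logarithmic factors in the horizon.

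## 1 Introduction

An online conformal predictor announces a threshold $\hat\tau_t$, observes a non-conformity score $\tau_t$, and covers round $t$ if $\tau_t\le\hat\tau_t$. The aim is to cover a fraction $q$ of the rounds. Alternating between empty and full prediction sets already does this, so one also asks for small regret with respect to the pinball loss. The ACI algorithm of Gibbs and Candès (2021), run on the threshold with step size $\eta$, provides both. Its regret is $O(\eta T+1/\eta)$, and on every time window its number of covered rounds is within $O(1/\eta)$ of the target.

Ramalingam, Kiyani and Roth (2025) extend ACI to $k$ intersecting groups. For their algorithm, GCACI, they bound the error in each group's count by $O(\sqrt{T(k+1/\eta)})$, and they conjecture that for binary groups little or no dependence on $T$ is needed. Two of their three experiments use the groups $\{t:t\equiv0 \bmod d\}$, following Bastani et al. (2022). Errors there stay bounded, at a step size for which the regret bound is vacuous.

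These groups are special because they depend only on the calendar. A forecaster who does not know which periods matter would want coverage on all of them, at every phase. This raises three questions:

1. Can an informative predictor have bounded coverage error on every residue class of every period, forever?
2. How quickly must the bound grow with the period?
3. How much regret does a given family of bounds cost?

### 1.1 Our Results

Call a finite arithmetic progression of rounds with difference $d$ a *season of period $d$*. Allow error $B_d$ on each such season, and put
$$\beta=\Big(\sum_{d\ge1}B_d^{-2}\Big)^{1/2}.$$
Our lower bounds assume that $B_d$ is nondecreasing. Our upper bounds do not.

**Divergent series.** If $\beta=\infty$, then whether a round is covered must be essentially decided before its score is drawn (Theorem 3.2). On i.i.d. uniform scores, the predictor's loss is asymptotically that of outputting only empty and full sets.

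**Convergent series.** If $\beta$ is below a constant depending on $q$, a deterministic predictor meets every tolerance on every score sequence, with regret $O(\beta T+1/\beta)$ (Theorem 4.4). This is the regret bound of ACI with step size $\beta$. It holds relative to an arbitrary base predictor, which may use context. No predictor has long-run regret rate below order $\beta/\log^{3/2}(1/\beta)$, even if it is randomized and the scores are i.i.d. (Theorem 3.3).

Thus large multiples of $\sqrt d\,(\log 2d)^{0.51}$ are compatible with arbitrarily small regret rates, while no multiple of $\sqrt{d\log 2d}$ is compatible with informative prediction. For the periods $1,\dots,k$, regret rate $\eta$ is attainable with error $O(\sqrt k/\eta)$, for all time.

**Polynomial time.** For a known horizon, a simpler algorithm loses only logarithmic factors (Theorem 5.1). Up to such factors, error $B$ on all seasons in $[T]$ costs regret $T^{3/2}/B^2$, for $B$ between $T^{1/4}$ and $T^{1/2}$ (Corollary 5.2).

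### 1.2 Additional Related Work

For general groups, Bastani et al. (2022) and Bharti et al. (2026) obtain error of order the square root of the group's size, up to logarithms. Angelopoulos, Jordan and Tibshirani (2025) obtain bounds like those of GCACI. The horizon-free bound we know of is $2^{k+1}(1+\eta)/\eta$, for the normalized GCACI of Lyu (2026), as reported by Bharti et al. For periodic groups we replace this exponential by $\sqrt k$ and allow infinitely many groups. Gui, Barber and Ma (2026) and Liu (2026) determine the cost, on i.i.d. data, of hard constraints on marginal coverage, which is the case $d=1$.

Without scores or regret, our constraints belong to discrepancy theory. Progressions in $[T]$ have discrepancy $\Theta(T^{1/4})$ (Roth, 1964; Matoušek and Spencer, 1996). Erdős (1966) asked which tolerances a single infinite sign sequence can meet, and Beck (2017) obtained $d^{8+\varepsilon}$. Any run of our predictor at $q=1/2$ produces such a sequence. A single sequence does not answer our questions, since following it means outputting only empty and full sets. We must leave most signs to an adversary, and Theorem 3.2 identifies when that freedom disappears.

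Our proofs borrow several ideas.

- The lower bounds combine Roth's Fourier argument with an overlap estimate of the kind used for Khinchin's theorem on Diophantine approximation.
- Lemma 4.1 is the usual hedging step of game-theoretic probability (Shafer and Vovk, 2001).
- Lemma 4.2 uses a walk with a fixed stationary law, as in Liu, Sah and Sawhney (2022) and, with compact support, Altschuler and Tikhomirov (2026).
- Lemma A.2 adapts the method of symmetrizing and then averaging from the proofs of the Komlós conjecture by Guo, Fang and Lu (2026) and Karingula and Lovett (2026). That method descends from Banaszczyk (1998), and we claim no novelty for it as a tool for offline signing.
- Our feedback is a cascade of standard comb filters, related to the self-balancing walk of Alweiss, Liu and Sawhney (2021).

The three 2026 discrepancy preprints are cited from memory. No result from them is assumed.

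## 2 Definitions

Fix $q\in(0,1)$, and write $q_*=\min\{q,1-q\}$ and $v=q(1-q)$. The positive constants $c,C$ depend only on $q$.

In round $t$ the learner chooses $\hat\tau_t\in[0,1]$, and the adversary then chooses $\tau_t\in(0,1]$. Threshold $0$ therefore always misses, and threshold $1$ always covers. Put $\chi_t=\mathbf 1[\tau_t\le\hat\tau_t]$ and $z_t=\chi_t-q$.

### 2.1 Coverage

**Definition 2.1 (Seasonal coverage).** A *season* of period $d$ is a set of rounds $P=\{a,a+d,\dots,a+(n-1)d\}$. Its *error* is $|\sum_{t\in P}z_t|$. A sequence *meets the tolerances* $B_d\in[1,\infty]$ if every season of period $d$ has error at most $B_d$.

The empirical coverage on $P$ is then within $B_d/|P|$ of $q$.

### 2.2 Regret

The pinball loss is $p_q(\hat\tau,\tau)=\max\{q(\tau-\hat\tau),(1-q)(\hat\tau-\tau)\}$.

**Definition 2.2 (Regret).** A *base predictor* announces $b_t\in[0,1]$ before the learner moves. The regret to it is $\sum_{t\le T}\big(p_q(\hat\tau_t,\tau_t)-p_q(b_t,\tau_t)\big)$. *External regret* is the largest regret to a constant base.

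Using online gradient descent as the base converts a bound on the former into a bound on the latter, at an additive cost of $O(\sqrt T)$.

Our algorithms choose an *offset* $u_t\in[-1,1]$ as a function of $\chi_1,\dots,\chi_{t-1}$, and predict $b_t+u_t$ clipped to $[0,1]$. Offset $1$ forces $\chi_t=1$, and offset $-1$ forces $\chi_t=0$. We call an outcome *allowed* if it respects these two rules.

The number $z_t$ is a subgradient of the loss at $\hat\tau_t$. Clipping lowers the threshold only when $z_t>0$, and raises it only when $z_t<0$. Hence
$$p_q(\hat\tau_t,\tau_t)-p_q(b_t,\tau_t)\le z_t(\hat\tau_t-b_t)\le z_tu_t.\tag{1}$$
It therefore suffices to bound $\sum_t z_tu_t$ on all allowed outcome sequences.

## 3 Regret Lower Bounds Through Coverage

Seasonal coverage suppresses the spectrum of $z$ near every rational frequency. The following lemma, proved in the appendix, measures the total effect. Write $e(\theta)=e^{2\pi i\theta}$. Integrals over $\theta$ are on $[0,1]$.

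**Lemma 3.1.** *Let $1\le B_1\le\dots\le B_k<\infty$, let $\sigma=\sum_{d\le k}B_d^{-2}$, and let $A\ge2$. There is an even continuous function $W(\theta)=\sum_n\Gamma(n)e(n\theta)\ge0$ with*
$$\Gamma(0)\ge\sigma/2,\qquad \sum_n\Gamma(n)^2\le2A\sigma+\sigma^2,$$
*such that every $z\in\mathbb R^T$ meeting these tolerances satisfies*
$$\sum_{s,t\le T}\Gamma(t-s)z_sz_t\le k^2+T\sigma/A .$$

In this section the scores and the learner may be random, and tolerances must hold almost surely. Let $q_t$ be the probability of $\chi_t=1$ given the past and $\hat\tau_t$. Then $\xi_t=\chi_t-q_t$ is a martingale difference with conditional variance $q_t(1-q_t)$.

**Theorem 3.2.** *Suppose the learner meets nondecreasing tolerances with $\sum_dB_d^{-2}=\infty$. Then*
$$\frac1T\sum_{t\le T}\mathbb E[q_t(1-q_t)]\longrightarrow0 .$$
*On i.i.d. uniform scores, $q_t=\hat\tau_t$, and the expected regret to the constant $q$ is $(v/2+o(1))T$.*

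*Proof.* Take $k$ large enough that $\sigma\ge2$, and apply Lemma 3.1 with $A=\sigma$. Then $\int W/\sigma\ge1/2$ and $\int(W/\sigma)^2\le3$. By Cauchy–Schwarz, $W/\sigma\ge1/4$ on a set of measure at least $1/48$. So $U=(W+1)/\sigma$ satisfies
$$\exp\int\log U\ge\tfrac12\sigma^{-47/48}.$$

Szegő's factorization theorem says that a positive continuous $U$ equals $|F|^2$ almost everywhere, for some $F=\sum_{j\ge0}F_je(j\theta)\in L^2$ with $|F_0|^2=\exp\int\log U$. Extend $z$ by zero outside $[T]$. Parseval's identity and Lemma 3.1 give
$$\sum_t\Big|\sum_{j\ge0}F_jz_{t-j}\Big|^2\le\frac{k^2+2T}{\sigma}.$$
For $t\in[T]$, the inner sum is $F_0\xi_t$ plus a quantity known before $\tau_t$ is drawn. Its expected squared modulus is therefore at least $|F_0|^2\,\mathbb E[q_t(1-q_t)]$. The average in the theorem thus has limit superior at most $4\sigma^{-1/48}$. Now let $k\to\infty$.

For uniform scores the conditional excess loss is $(q_t-q)^2/2$, and
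$$(q_t-q)^2=v-q_t(1-q_t)+(1-2q)(q_t-q).$$
The last term averages to zero in expectation, because $B_1<\infty$. ∎

**Theorem 3.3.** *Let $B_1,\dots,B_k$ and $\sigma$ be as in Lemma 3.1, and put $\eta=\min\{\sqrt\sigma,1/2\}$. There is a score distribution, depending only on $q$ and $\eta$, with the following property. For $T\ge Ck^2/\eta^2$, every learner that meets these tolerances on $T$ i.i.d. scores has expected external regret at least*
$$\frac{c\,\eta T}{\log^{3/2}(1/\eta)}.$$

*Proof Sketch.* The noise $\xi$ alone would violate the quadratic bound of Lemma 3.1. Cancelling it forces $|q_t-q|$ to average at least $c\eta/\sqrt{\log(1/\eta)}$. We then choose scores for which excess loss is nearly linear in $|q_t-q|$. The full proof is in the appendix. ∎

## 4 Coverage Guarantees for Every Season

We will write $z_t=x_t+y_t+m_t$, and keep the seasonal sums of $x$ and of $y+m$ bounded separately. The sequence $x$ absorbs the outcomes that we leave to the adversary. When it has too little room, we force the outcome, and $y$ supplies the rounding needed to make that outcome binary. The feedback $m$ keeps these roundings from accumulating.

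We first show how an offset compensates the learner for the adversary's choice.

**Lemma 4.1.** *Given reals $V_0,V_1$, let $u$ be $V_0-V_1$ clipped to $[-1,1]$. For every $p\in[0,1]$ and every outcome $\chi$ allowed under $u$,*
$$V_\chi+(\chi-p)u\le pV_1+(1-p)V_0 .$$

*Proof.* Without clipping there is equality. If clipping lowers $u$, then $\chi=1$. If it raises $u$, then $\chi=0$. In neither case does the left side increase. ∎

Until the end of the proof of Theorem 4.4, assume that the finite $B_d$ are integers. Set
$$\kappa=q_*^2/8,\qquad\lambda=v+4\kappa=q_*-4\kappa<1/2.$$
Fix $T$. Let $\Phi_T(x)=0$ if $x\in\mathbb R^T$ meets the tolerances $2B_d$, and $\Phi_T(x)=\infty$ otherwise. For $x\in\mathbb R^{t-1}$ define
$$\Phi_{t-1}(x)=\min_{\alpha_\pm\in[0,1]}\Big\{\lambda\Phi_t(x,\alpha_+)+\lambda\Phi_t(x,-\alpha_-)+(1-2\lambda)\Phi_t(x,0)+\frac{2-\alpha_+-\alpha_-}{\kappa}\Big\}.\tag{2}$$
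By backward induction these functions are nonnegative, even, convex and lower semicontinuous. In particular the minimum is attained. The next two lemmas are proved in the appendix.

**Lemma 4.2.** *Let $0<\beta<\infty$. Then $\Phi_0\le\pi\beta T/\kappa$. Moreover, for infinitely many $T$, we have $\Phi_0-\Phi_t(x)\le2\pi\beta t/\kappa$ for all $t\le T$ and all $x$.*

**Lemma 4.3.** *Let $0<\beta\le c$. For each $T$ there is a rule that computes a number $m_t$ and a closed interval $J_t$ from $y_1,\dots,y_{t-1}$, such that for all choices $y_t\in J_t$:*

*(a) $J_t$ has length at least $1$ and meets $[-\epsilon,\epsilon]$, where $\epsilon\le C\beta\le\kappa$;*

*(b) $|m_t|\le\kappa$ and $\sum_{s\le t}|m_s|\le C(\beta t+1/\beta)$;*

*(c) $|\sum_{t\in P}(y_t+m_t)|\le41B_d$ for every season $P\subseteq[T]$ of period $d\le T$.*

> **Algorithm 1 (Coverage in every season).** For $t=1,\dots,T$:
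>
> 1. Obtain $m_t,J_t$ from Lemma 4.3. Let $f(s)=\Phi_t(x_1,\dots,x_{t-1},s)$.
> 2. Let $\alpha_\pm$ attain (2). Put $\Delta=2-\alpha_+-\alpha_-$ and $\mu=\lambda(\alpha_+-\alpha_-)$.
> 3. **If $\Delta>\kappa$:** set $x_t=\mu$. Choose $\chi\in\{0,1\}$ with $y_t:=\chi-q-\mu-m_t\in J_t$. Play $u_t=2\chi-1$.
> 4. **Otherwise:** choose $y_t\in J_t\cap[-\epsilon,\epsilon]$, and put $x^\chi=\chi-q-y_t-m_t$ for $\chi=0,1$. Play $u_t=f(x^0)-f(x^1)$ clipped to $[-1,1]$. Observe $\chi_t$ and set $x_t=x^{\chi_t}$.

**Theorem 4.4.** *For any tolerances with $0<\beta\le c$, there is a deterministic learner that meets them on every infinite score sequence. At every time $T$, its regret to any given base predictor is at most $C(\beta T+1/\beta)$.*

*Proof.* We show by induction that Algorithm 1 is well defined and that
$$\Phi_t(x_1,\dots,x_t)+z_tu_t\le\Phi_{t-1}(x_1,\dots,x_{t-1})+\epsilon+|m_t|.\tag{3}$$
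Write
$$\bar f=\lambda f(\alpha_+)+\lambda f(-\alpha_-)+(1-2\lambda)f(0),$$
so that $\Phi_{t-1}=\bar f+\Delta/\kappa$. This is finite by induction. Hence $f$ is finite on $[-\alpha_-,\alpha_+]$.

**Case 1 ($\Delta>\kappa$).** We have $|\mu+m_t|\le\lambda+\kappa=q_*-3\kappa$. The two candidates for $y_t$ therefore lie on opposite sides of $[-\epsilon,\epsilon]$. They are at distance $1$, so $J_t$ contains one of them. Jensen's inequality gives $f(\mu)\le\bar f$, and $z_tu_t\le1\le\Delta/\kappa$. This proves (3).

**Case 2 ($\Delta\le\kappa$).** Put $a=y_t+m_t$ and $p=q+a+\mu$. Then $|a|\le2\kappa$, $|\mu|\le\Delta/2\le\kappa/2$, and $\alpha_\pm\ge1-\kappa$. Since $3\kappa<q_*$,
$$p\in(0,1),\qquad-\alpha_-\le x^0<0<x^1\le\alpha_+,\qquad px^1+(1-p)x^0=\mu .$$
The last identity shows that
$$w:=\lambda\alpha_+-px^1=\lambda\alpha_--(1-p)|x^0|.$$
Also $w\ge0$, because $\lambda\alpha_+\ge v+3.5\kappa$, whereas
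$$px^1=(q+a)(1-q-a)+\mu x^1\le v+2.5\kappa .$$
Let $s_\pm=(f(\pm\alpha_\pm)-f(0))/\alpha_\pm$. Convexity gives $s_++s_-\ge0$ and
$$pf(x^1)+(1-p)f(x^0)\le f(0)+px^1s_++(1-p)|x^0|s_-=\bar f-w(s_++s_-)\le\bar f.$$
By Lemma 4.1,
$$f(x_t)+z_tu_t\le\bar f+|p-q|\le\bar f+\Delta/2+\epsilon+|m_t|.$$
This proves (3).

In both cases $z_t=x_t+y_t+m_t$. Since $\Phi_T(x)$ is finite, Lemma 4.3(c) shows that $z$ meets the tolerances $43B_d$. (Seasons of period greater than $T$ are singletons.) For the horizons supplied by Lemma 4.2, summing (3) gives
$$\sum_{s\le t}z_su_s\le C(\beta t+1/\beta)\qquad\text{for every }t\le T.\tag{4}$$

To remove the horizon, view each of these strategies as a map from finite binary histories to $[-1,1]$, extended arbitrarily where it is undefined. A subsequence converges pointwise. Being allowed is an open condition on the offset: outcome $1$ needs $u>-1$, and outcome $0$ needs $u<1$. So any finite history allowed under the limit is eventually allowed along the subsequence. It therefore meets the tolerances $43B_d$, and (4) passes to the limit.

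Finally, apply the construction to $\lfloor B_d/43\rfloor$. Since $B_d\ge1/\beta$ is large, this changes $\beta$ by a factor between $43$ and $86$. Inequality (1) turns (4) into the regret bound. ∎

Since $\sqrt T\le\beta T+1/\beta$, the same bound is attainable for external regret.

## 5 Seasonal ACI

The learner of Theorem 4.4 is not computationally efficient. For a known horizon, the feedback behind Lemma 4.3 gives an efficient learner directly.

Let $\beta\le1/2$. For each $d\le T$ with $B_d<\infty$, put $\gamma_d=B_d^{-2}$. Taking the product over these $d$, define
$$H(\zeta)=\prod_d\frac{1-\zeta^d}{1-(1-\gamma_d)\zeta^d}=1+\sum_{j\ge1}h_j\zeta^j,\qquad A_d(\zeta)=\frac{H(\zeta)}{1-\zeta^d}.$$
For $|w|=1$ we have $|1-\rho w|^2=(1-\rho)^2+\rho|1-w|^2$. So each factor has squared modulus at most $1/(1-\gamma_d)$ on the unit circle. Every subproduct then has squared modulus at most $1/(1-\beta^2)\le1+2\beta^2$. With Parseval's identity, this gives
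$$\|H\|_\infty^2\le2,\qquad\|H-1\|_2^2\le2\beta^2,\qquad\|A_d\|_2^2\le\frac{2}{1-(1-\gamma_d)^2}\le2B_d^2.\tag{5}$$

Define recursively
$$m_t=\sum_{1\le j<t}h_j\xi_{t-j},\qquad\xi_t=z_t-m_t,$$
so that $z=H\xi$ as power series. We regard $q+m_t$ as the target level for round $t$. With a single period $d$, the correction $m_t$ is $-\gamma_d$ times the accumulated signed error of the current residue class. This is ACI's correction to its target level.

Each $m_t$ and each seasonal sum of $z$ is a fixed linear form in $\xi$. Let $\mathcal F$ consist of the nonzero such forms, scaled to unit norm and taken with both signs. Then $|\mathcal F|\le4T^3$. Put
$$\Lambda=\sqrt{2\log(|\mathcal F|(T+1))},\qquad\Psi_t=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\exp\Big(\Lambda\sum_{s\le t}f_s\xi_s-\frac{\Lambda^2}2\sum_{s\le t}f_s^2\Big).$$

> **Algorithm 2 (Seasonal ACI).** In round $t$, compute the values $V_0,V_1$ that $\Psi_t$ would take after a miss and after a cover. Play $u_t=V_0-V_1$ clipped to $[-1,1]$.

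**Theorem 5.1.** *Let $T\ge2$ and $\beta\sqrt{\log T}\le c$. Algorithm 2 runs in time polynomial in $T$. Its regret to the base predictor is at most $1+C\beta T\sqrt{\log T}$. Every season $P$ of period $d$ has error at most $C\min\{B_d,\sqrt{|P|}\}\sqrt{\log T}$.*

*Proof.* By (5), the form $m_t$ has norm at most $\sqrt2\beta$, and the sum over $P$ has norm at most $\sqrt{2|P|}$. That sum also telescopes to a difference of two coefficients of $A_d\xi$, so its norm is at most $2\sqrt2B_d$.

Suppose inductively that $p=q+m_t\in[0,1]$. Hoeffding's lemma gives $pV_1+(1-p)V_0\le\Psi_{t-1}$. By Lemma 4.1,
$$\Psi_t+\xi_tu_t\le\Psi_{t-1}.$$
Thus $\Psi_t\le1+t$, which implies $\sum_{s\le t}f_s\xi_s\le\Lambda$ for all $f\in\mathcal F$. In particular $|m_{t+1}|\le\sqrt2\beta\Lambda\le q_*$, and the induction continues. At $t=T$ we obtain the coverage bounds. Finally,
$$\sum_tz_tu_t\le\Psi_0+\sum_t|m_t|\le1+\sqrt2\beta\Lambda T.\qquad∎$$

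**Corollary 5.2.** *For $CT^{1/4}\log T\le B\le c\sqrt T$, the minimax external regret subject to error at most $B$ on every season in $[T]$ is $T^{3/2}/B^2$, up to factors polylogarithmic in $T$.*

*Proof.* For the upper bound, put $B'=B/(C\sqrt{\log T})$. Apply Theorem 5.1 with $B_d=B'$ for $d\le T/B'^2$, and $B_d=\infty$ otherwise. Then $\beta\le\sqrt T/B'^2$, and the seasons of the remaining periods have at most $B'^2+1$ terms. For the lower bound, apply Theorem 3.3 with $k=\lfloor cT/B^2\rfloor$ and $B_1=\dots=B_k=B$. ∎

We do not know whether Theorem 4.4 can be made efficient, or whether the factor $\log^{3/2}(1/\beta)$ between our bounds can be closed. Our lower bounds use every phase, so the groups $\{t:d\mid t\}$ alone may admit smaller tolerances. Our algorithms differ from GCACI, and we make no claim about its iterates.

## A Proofs

### Proof of Lemma 3.1

Let $\mathcal P_\rho(\theta)=\sum_n\rho^{|n|}e(n\theta)$ be the Poisson kernel. It is positive, even, decreasing on $[0,1/2]$, and has integral $1$. Put $w_d=1/(dB_d^2)$ and $\rho_d=1-w_d/A$, and define
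$$W(\theta)=\sum_{d\le k}w_d\sum_{\substack{a\bmod d\\(a,d)=1}}\mathcal P_{\rho_d}(\theta-a/d).$$

*The mean.* With $\varphi$ denoting Euler's function, $\Gamma(0)=\sum_{d\le k}B_d^{-2}\varphi(d)/d$. Since $\varphi(d)/d\ge1-\sum_{p\mid d}1/p$, where $p$ runs over primes,
$$\sum_{d\le D}\frac{\varphi(d)}d\ge D\Big(1-\sum_pp^{-2}\Big)\ge\frac D2\qquad\text{for every }D.$$
As $B_d^{-2}$ is nonincreasing, summation by parts gives $\Gamma(0)\ge\sigma/2$.

*The second moment.* With $a,a'$ running over reduced residues,
$$\int W^2=\sum_{d,d'}w_dw_{d'}\sum_{a,a'}\mathcal P_{\rho_d\rho_{d'}}(a/d-a'/d').$$
Equal fractions require $(d,a)=(d',a')$. These terms contribute at most $\sum_dw_d^2\,d\cdot2A/w_d=2A\sigma$.

For fixed $d,d'$, every other difference is a nonzero multiple of $1/L$ modulo $1$, where $L=\operatorname{lcm}(d,d')$. Each multiple occurs at most $\gcd(d,d')$ times. Monotonicity of the kernel gives $\sum_{j=1}^{L-1}\mathcal P_\rho(j/L)\le L$. So these terms contribute at most $\sum_{d,d'}w_dw_{d'}dd'=\sigma^2$.

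*The quadratic form.* Fix $d$. Cut each gap between consecutive rounds independently with probability $1-\rho_d$. Rounds $s,t$ remain in the same interval with probability $\rho_d^{|t-s|}$. The contribution of $d$ to the quadratic form is therefore
$$w_d\,\mathbb E\sum_{\text{intervals }I}\ \sum_{(a,d)=1}\Big|\sum_{t\in I}z_te(at/d)\Big|^2 .$$
Extend the sum over $a$ to all residues. By Parseval's identity modulo $d$ and the tolerances, each interval contributes at most $d^2B_d^2$. The expected number of intervals is at most $1+Tw_d/A$. So period $d$ contributes at most $d+T/(AB_d^2)$. Summing over $d\le k$ finishes the proof. ∎

### Proof of Theorem 3.3

Enlarging all tolerances by a common factor, we may assume $\sigma=\eta^2\le1/4$. Put $a_t=q_t-q$ and $D=\sum_t\mathbb E|a_t|$. We first show that, for any score distribution,
$$D\ge\mu T,\qquad\text{where }\mu=c\eta/\sqrt{\log(1/\eta)}.\tag{6}$$

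We may suppose $D\le vT/2$. Apply Lemma 3.1 with $A=16/v$, and also write $\Gamma$ for the positive semidefinite matrix $(\Gamma(t-s))_{s,t\le T}$. For $T\ge16k^2/(v\sigma)$, the decomposition $z=a+\xi$ gives
$$v\sigma T/8\ge z^\top\Gamma z\ge\xi^\top\Gamma\xi+2a^\top\Gamma\xi .$$
Since $q_t(1-q_t)\ge v-|a_t|$, we have
$$\mathbb E\,\xi^\top\Gamma\xi\ge\Gamma(0)(vT-D)\ge v\sigma T/4.$$
Hence $Y=\Gamma\xi$ satisfies $\sum_t\mathbb E|a_tY_t|\ge v\sigma T/16$.

Each row of $\Gamma$ has norm at most $s=\sqrt{(2A+1)\sigma}$. By Azuma's inequality, $\mathbb E(|Y_t|-sL)_+\le2se^{-L^2/2}$ for $L\ge1$. Choose $L=C\sqrt{\log(1/\eta)}$ so that this is at most $v\sigma/32$. From
$$|a_tY_t|\le sL|a_t|+(|Y_t|-sL)_+$$
we obtain $sLD\ge v\sigma T/32$. This proves (6).

Now let the scores have the continuous, strictly increasing quantile function
$$p\longmapsto\frac12+\operatorname{sign}(p-q)\,\frac{\log(1+|p-q|/\mu)}{2\log(1+1/\mu)}.$$
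Its values lie in $(0,1)$. Let $F$ be the corresponding distribution function. The conditional excess loss over the constant $1/2$ is
$$\int_{1/2}^{\hat\tau_t}(F(x)-q)\,dx\ \ge\ \frac1{2\log(1+1/\mu)}\int_0^{|a_t|}\frac{r}{\mu+r}\,dr .$$
The last integral is convex and increasing in $|a_t|$, and is at least $\mu/4$ at $|a_t|=\mu$. By Jensen's inequality and (6), the expected regret is at least $\mu T/(8\log(1+1/\mu))$. ∎

### Proof of Lemma 4.2

Attach an integer counter to each residue class of each period $d\le T$ with $B_d<\infty$. Initialize the counters independently, giving the value $j\in[-B_d,B_d]$ probability
$$\phi_d(j)^2,\qquad\text{where }\phi_d(j)=B_d^{-1/2}\cos\frac{\pi j}{2B_d}.$$
Set $\phi_d=0$ outside this range. Let $\nu$ be the joint law of the counters, and let $g_t$ indicate the classes containing $t$.

For $|j|<B_d$ we have $\phi_d(j-1)+\phi_d(j+1)=2\cos(\frac{\pi}{2B_d})\phi_d(j)$. Hence $\sum_j\phi_d(j)\phi_d(j+1)=\cos\frac\pi{2B_d}$. Each round belongs to one class of each period. The Hellinger bound on total variation therefore gives
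$$\mathrm{TV}\big(\nu,\nu(\cdot\pm g_t)\big)\le\Big(1-\prod_d\cos^2\frac\pi{2B_d}\Big)^{1/2}\le\frac{\pi\beta}2 .$$

In round $t$, from counter vector $\omega$, draw an independent uniform $U_t\in(0,1)$ and set
$$\alpha_\pm=\mathbf 1[U_t\,\nu(\omega)<\nu(\omega\pm g_t)].$$
Let $X_t$ equal $\alpha_+$, $-\alpha_-$ or $0$, with probabilities $\lambda$, $\lambda$ and $1-2\lambda$. Move to $\omega+X_tg_t$.

This is a Metropolis step, so it preserves $\nu$. Consequently $\mathbb E(2-\alpha_+-\alpha_-)\le\pi\beta$. Every constrained seasonal sum of $X$ of period $d\le T$ is a difference of two values of one counter. So $\Phi_T(X)=0$ almost surely. Substituting these $\alpha_\pm$ in (2) gives
$$\mathbb E\,\Phi_{t-1}(X_{<t})\le\mathbb E\,\Phi_t(X_{\le t})+\pi\beta/\kappa.$$
This proves the first claim.

Write $R(T)$ for the value of $\Phi_0$ at horizon $T$, with $R(0)=0$. Prefixing a sequence with zeros does not change whether it meets the tolerances. Together with evenness and convexity, this gives
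$$\Phi_t(x)\ge\Phi_t(0)=R(T-t).$$
The sequence $R(T)-2\pi\beta T/\kappa$ tends to $-\infty$, so it reaches a new minimum infinitely often. At each such $T$, we have $R(T)-R(T-t)\le2\pi\beta t/\kappa$ for all $t\le T$. ∎

### Proof of Lemma 4.3

Let $G$ be a standard Gaussian vector indexed by $\mathbb Z_N$, and let $S$ be the cyclic shift $(Sy)_t=y_{t-1}$. For a function $\psi$ on a product probability space, let $E_t$ integrate out coordinate $t$, and put
$$I_t(\psi)=\|\psi-E_t\psi\|_2^2.$$
Equivalently, $I_t(\psi)$ is half the mean squared change in $\psi$ when coordinate $t$ is resampled.

We first find a function of small influences supported on the desired constraints. We then convert it into a rule for choosing intervals. The first step uses the Gaussian correlation inequality (Royen, 2014): under a centered Gaussian law, closed symmetric convex sets satisfy $\Pr(K\cap K')\ge\Pr(K)\Pr(K')$.

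**Lemma A.1.** *For $i=1,\dots,M$, let $\|\cdot\|_{(i)}$ be a seminorm with $\mathbb E\|G\|_{(i)}\le\mu_i$, where $\mu_i>0$. Let $L$ be a shift-invariant set containing*
$$K=\{y:\|y\|_{(i)}\le4\mu_i\text{ for all }i\}.$$
*There is a measurable $\psi\ge0$ that vanishes outside $L$, has Gaussian $L^2$ norm $1$, and satisfies $I_t(\psi)\le2M/N$ for every $t$.*

*Proof.* Let $K_i=\{y:\|y\|_{(i)}\le4\mu_i\}$. A seminorm is a supremum of absolute values of linear forms, so the $i$th one is $\sqrt{\pi/2}\,\mu_i$-Lipschitz. The function
$$\min\Big\{1,\Big(2-\frac{\|y\|_{(i)}}{2\mu_i}\Big)_+\Big\}$$
vanishes outside $K_i$. By Markov's inequality it equals $1$ with probability at least $1/2$. Its $L^2$ normalization $\psi_i$ therefore satisfies $0\le\psi_i\le\sqrt2$ and $\mathbb E|\nabla\psi_i|^2\le\pi/4$.

Let $Q$ be the Ornstein–Uhlenbeck operator at time $1/N$. It multiplies Hermite polynomials of degree $r$ by $e^{-r/N}$. The mean degree in the Hermite expansion of $\psi_i$ is $\mathbb E|\nabla\psi_i|^2$. So Jensen's inequality gives $\langle\psi_i,Q\psi_i\rangle\ge e^{-\pi/(4N)}$.

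The operator $Q_{K_i}=\mathbf 1_{K_i}Q\mathbf 1_{K_i}$ is positive semidefinite and preserves nonnegativity. Hence, for every $j\ge1$,
$$2\langle1,Q_{K_i}^j1\rangle\ge\langle\psi_i,Q_{K_i}^j\psi_i\rangle\ge e^{-j\pi/(4N)}.$$
The inner product on the left is the probability that a stationary Gaussian chain lies in $K_i$ at times $0,\dots,j$. This is a closed symmetric convex event. Gaussian correlation gives
$$\langle1,Q_K^j1\rangle\ge2^{-M}e^{-jM\pi/(4N)}.$$
Letting $j\to\infty$ shows that $\|Q_K\|\ge e^{-M\pi/(4N)}>1-M/N$. So some unit vector $\phi$ vanishing outside $K$ has $\langle\phi,Q\phi\rangle\ge1-M/N$.

A Hermite basis polynomial of degree $r$ involves at most $\min\{r,N\}\le2N(1-e^{-r/N})$ coordinates. Therefore $\sum_tI_t(\phi)\le2M$. Put
$$\psi(y)=\Big(\frac1N\sum_{j\in\mathbb Z_N}\phi(S^jy)^2\Big)^{1/2}.$$
This function has norm $1$ and vanishes outside $L$. By the triangle inequality in $\ell_2$, we have $I_t(\psi)\le N^{-1}\sum_sI_s(\phi)\le2M/N$. ∎

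**Lemma A.2.** *Let $L\subseteq[-V,V]^N$ be convex. Suppose $\psi\ge0$ vanishes outside $L$, has Gaussian $L^2$ norm $1$, and satisfies $I_t(\psi)\le\delta^2$ for all $t$, where $\delta\le1/10$. Then there are closed intervals $J_t=J_t(y_1,\dots,y_{t-1})$ such that all successive choices $y_t\in J_t$ lead to $y\in L$. Each $J_t$ has length at least $1$ and meets $[-\epsilon,\epsilon]$, where $\epsilon=2\delta+V\delta^2$.*

*Proof.* Define sets $L_t\subseteq\mathbb R^t\times(\mathbb R^2)^{N-t}$ backwards, starting from $L_N=L$. A point $(y,(r,w),\ell)$ belongs to $L_{t-1}$ if there are $a\le b$ with
$$(y,a,\ell),\,(y,b,\ell)\in L_t,\qquad a\le-r,\qquad b\ge r,\qquad b-a\ge w.\tag{7}$$
Each of these sets is a projection of a convex set, and so is convex.

Starting from $\psi_N=\psi$, obtain $\psi_{t-1}$ by replacing the $t$th Gaussian fiber of $\psi_t$ with its decreasing rearrangement on $(0,1)$:
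$$\psi_{t-1}(y,s,s')=\inf\big\{h\ge0:\Pr[\psi_t(y,G_t,s')>h]\le s\big\}.$$
The new coordinate carries the uniform measure. Rearrangement preserves the distribution on each fiber, so it preserves the norm and $I_t$. It does not increase the $L^2$ distance between two fibers, by the Hardy–Littlewood inequality. It therefore increases no other influence. Thus $\psi_0$, a function on $(0,1)^N$, has norm $1$ and all influences at most $\delta^2$.

Let $r(s)$ be the standard normal $s$-quantile clipped to $[-V,V]$, and put $\ell(s)=(r(s),\sqrt{2\pi}\,s)$. We claim that
$$\psi_t(y,s_{t+1},\dots,s_N)>0\ \Longrightarrow\ (y,\ell(s_{t+1}),\dots,\ell(s_N))\in L_t .$$
This holds for $t=N$. If $\psi_{t-1}(y,s,s')>0$, then the set $\{g:\psi_t(y,g,s')>0\}$ has Gaussian measure greater than $s$. By induction it lies in $[-V,V]$. The Gaussian density is at most $1/\sqrt{2\pi}$, so this set contains points $a\le b$ with $a\le-r(s)$, $b\ge r(s)$ and $b-a\ge\sqrt{2\pi}\,s$. These points satisfy (7), which proves the claim.

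Let $(\bar r_t,\bar w_t)$ be the mean of $\ell(s_t)$ under the density $\psi_0^2$. By convexity, $((\bar r_t,\bar w_t))_{t\le N}\in L_0$.

For a bounded function $f$ on $(0,1)$ with integral zero, write $\psi_0=E_t\psi_0+(\psi_0-E_t\psi_0)$ and apply Cauchy–Schwarz. This gives
$$\Big|\int f(s_t)\psi_0^2\Big|\le2\delta\|f\|_2+\delta^2\|f\|_\infty .$$
Taking $f=r$ gives $|\bar r_t|\le\epsilon$. Taking $f(s)=s-1/2$ gives $\bar w_t\ge\sqrt{2\pi}(1/2-\delta)\ge1$.

Now run (7) forwards with these fixed means, and let $J_t=[a,b]$. By convexity, any choice $y_t\in J_t$ keeps the point in $L_t$. After $N$ steps it lies in $L$. ∎

**Completing the proof of Lemma 4.3.** Use $H$ and $A_d$ from Section 5, and put
$$n=\big\lfloor(\kappa/(32\beta))^2\big\rfloor.$$
Take $N>T$ to be a large multiple of $n$ and of $dB_d^2$ for every period occurring in $H$.

For $F=A_d$ or $F=H-1$, each coordinate of $F(S)G$ has variance $N^{-1}\sum_{\zeta^N=1}|F(\zeta)|^2$. This tends to $\|F\|_2^2$ as $N\to\infty$. By (5), for large $N$ these variances are at most $4B_d^2$ and $4\beta^2$, respectively. We use three families of seminorms.

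1. For each period $d$ occurring in $H$, partition $\mathbb Z_N$ into progressions $P$ of difference $d$ with $B_d^2$ terms. Use $\max_{t\in P}|(A_d(S)y)_t|$.
2. Partition $\mathbb Z_N$ into intervals of length $n$. Use the Euclidean norm of $H(S)y-y$ on each interval. Its Gaussian mean is at most $2\beta\sqrt n$.
3. On the same intervals, use the Euclidean norm of $y$. Its Gaussian mean is at most $\sqrt n$.

To bound the means in the first family, let $Z_0,Z_1,\dots$ be the values of $A_d(S)G$ along $P$. Since $(1-S^d)A_d(S)=H(S)$, the increment $Z_j-Z_i$ is, up to sign, a sum of $|j-i|$ distinct coordinates of $H(S)G$. By (5) its variance is at most $2|j-i|$. The Sudakov–Fernique inequality says that a centered Gaussian process with smaller increment variances has a smaller expected maximum. Comparing with $\sqrt2$ times Brownian motion, for each sign, gives
$$\mathbb E\max_j|Z_j|\le\mathbb E|Z_0|+\frac{4B_d}{\sqrt\pi}\le5B_d .$$

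The number of seminorms is $M\le N(\beta^2+2/n)\le3N/n$. Their set $K$ lies in the shift-invariant convex set $L$ defined by
$$\|A_d(S)y\|_\infty\le20B_d\ \text{ for each }d,\qquad\|y\|_\infty\le4\sqrt n,$$
$$\|(H(S)y-y)|_I\|_2\le\kappa/2\ \text{ for every cyclic interval }I\text{ of length }n.$$
For the last condition, note that $I$ meets at most two intervals of the partition, and $16\beta\sqrt n\le\kappa/2$.

For small $\beta$, Lemmas A.1 and A.2 apply with $\delta^2=6/n$ and $V=4\sqrt n$. They give intervals with $\epsilon\le30/\sqrt n\le C\beta$. This proves (a).

Fill the first $N-T$ coordinates with fixed choices from their intervals, and use the last $T$ coordinates as the actual rounds. For such a coordinate $t$, set
$$m_t=\sum_{1\le j<t}h_jy_{t-j},$$
which depends only on earlier choices. Every sequence of choices extends to a point $y\in L$, and for that point
$$|m_t-(H(S)y-y)_t|\le4\sqrt n\sum_{j>N-T}|h_j| .$$
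The coefficients $h_j$ decay exponentially and do not depend on $N$. For large $N$, the right side is therefore at most $\kappa/(2T)$.

It follows that $|m_t|\le\kappa$. By Cauchy–Schwarz on intervals of length $n$, the sum of $|m_s|$ over the first $t$ actual rounds is at most $t/\sqrt n+\sqrt n$. This proves (b).

Finally, the sum of $H(S)y$ over a season of period $d$ telescopes to a difference of two coordinates of $A_d(S)y$. Its absolute value is at most $40B_d$. Replacing $H(S)y$ by $y+m$ changes the sum by at most $\kappa/2\le B_d$. This proves (c). ∎
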